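\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\it #1.}}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}[defi]{Example}
\newtheorem{con}[defi]{Condition}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{theo}[defi]{Theorem}

\title{Explicit and efficient martingale estimating functions\\ for general scalar diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact martingale estimating functions for discretely observed diffusions have been explicit only in special models. Explicit efficient estimators for general models rest on expansions, which require the sampling interval to vanish at a polynomial rate. We show that in one dimension exactness, explicitness and efficiency can be had together. Every diffusion with natural boundaries has a sequence of generalized powers, given by iterated integrals of its coefficients, whose conditional moments are exactly those of a Wiener process. Suppose the diffusion coefficient is bounded above and below and the drift grows at most linearly. Then the first two powers give a martingale estimating function that is rate optimal and efficient however slowly the sampling interval $\Delta_n$ tends to zero. The whole sequence is complete. In regular models it gives an estimator that attains the information bound of the exact likelihood at any fixed sampling interval below a threshold, and there is no threshold if the drift is bounded. The number of powers used may grow arbitrarily slowly. We also find the limit of the method: an ergodic diffusion has a non-constant function with conditional moments that are polynomial in time if and only if one of its boundaries is natural. For arbitrary boundaries, the first two powers come arbitrarily close to efficiency when $\Delta_n\log n\to0$.
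\end{abstract}

\section{Introduction}

A diffusion model is specified in continuous time, but it is fitted to observations made at discrete times, and their likelihood is rarely known. Much of the statistical theory for diffusions is therefore a search for estimators that can be written down in terms of the coefficients and are still as precise as maximum likelihood. This paper constructs such estimators for a general class of scalar diffusions.

The model is
\begin{equation}\label{sde}
dX_t=b(X_t;\theta)\,dt+\sigma(X_t;\beta)\,dW_t,\qquad \theta=(\alpha,\beta)\in\Theta\subseteq\R^d,
\end{equation}
where $\alpha$ and $\beta$ may be vectors, and $v=\sigma^2$. The data are $X_{i\Delta_n}$, $i=0,\dots,n$. Either $\Delta_n=\Delta$ is fixed, or
\begin{equation}\label{hf}
\Delta_n\to0,\qquad n\Delta_n\to\infty .
\end{equation}
Estimators are zeros of sums $\sum_i g(\Delta_n,X_{i\Delta_n},X_{(i-1)\Delta_n};\theta)$, where $g=(g_1,g_2)$ has one block for $\alpha$ and one for $\beta$. The sum is a martingale estimating function if $E_\theta(g(\Delta,X_\Delta,X_0;\theta)\,|\,X_0)=0$.

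\cite{S24} proved that under (\ref{hf}) an exact or approximate martingale estimating function is rate optimal and efficient if, at $\Delta=0$ and $y=x$,
\begin{equation}\label{jac}
\partial_yg_2=0,\qquad \partial_yg_1=\partial_\alpha b/v,\qquad \partial_y^2g_2=\partial_\beta v/v^2 .
\end{equation}
These are the small $\Delta$-optimality conditions of \cite{J01,J02}. They can be met by suitably weighting the conditional moments of almost any two functions.

This theory leaves the statistician with a choice. If the conditional moments are exact, nothing beyond (\ref{hf}) is required of $\Delta_n$. But explicit exact moments have been available only in special models, such as the Pearson diffusions and other models with known eigenfunctions (\citealp{KS99}; \citealp{FS08}). Elsewhere they are simulated (\citealp{BS95}). If the moments are expanded in powers of $\Delta$, the estimator is explicit. It is then in general inconsistent for fixed $\Delta$, and its limit theory needs $n\Delta_n^p\to0$. The exponent $p$ has been raised at the price of more terms and more derivatives; see \cite{FZ89}, \cite{Y92}, \cite{K97} and \cite{UY12}. Expansions of the likelihood behave in the same way (\citealp{AS02}; \citealp{CC11}). Recently \cite{N26} showed that for a density expansion of fixed order such a condition cannot in general be weakened, and proved efficiency of the exact maximum likelihood estimator when $\Delta_n$ decays polynomially. Finally, the estimating functions of \cite{HS95} and \cite{K00} are explicit and unbiased in general models. They remain unbiased when the generator is multiplied by a constant, so they cannot estimate the time scale of the process.

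Our starting point is the freedom in (\ref{jac}). Since almost any two functions will do, we choose the two whose conditional moments are trivial. With the parameter suppressed, they are
\begin{equation}\label{phi12}
\begin{split}
\varphi_1(y,x)&=\frac1{\sigma(x)}\int_x^y\exp\Big(-2\int_x^z\frac bv\Big)dz,\\
\varphi_2(y,x)&=\int_x^y\!\int_x^z\frac2{v(u)}\exp\Big(-2\int_u^z\frac bv\Big)du\,dz .
\end{split}
\end{equation}
If the boundaries are natural and $X_0=x$, then $\varphi_1(X_\Delta,x)$ has mean $0$ and $\varphi_2(X_\Delta,x)$ has mean $\Delta$, for every $\Delta$. Hence
\begin{equation}\label{g}
g(\Delta,y,x;\theta)=
\begin{pmatrix}
\dfrac{\partial_\alpha b(x;\theta)}{\sigma(x;\beta)}\,\varphi_1(y,x;\theta)\\[4mm]
\dfrac{\partial_\beta v(x;\beta)}{2v(x;\beta)}\,\big[\varphi_2(y,x;\theta)-\Delta\big]
\end{pmatrix}
\end{equation}
defines an exact martingale estimating function, and it satisfies (\ref{jac}). It is explicit in the same sense as the invariant density: only ordinary integrals of the coefficients occur. The two functions begin a sequence $\varphi_1,\varphi_2,\dots$ for which
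\begin{equation}\label{gauss}
E\big(\varphi_k(X_\Delta,x)\,\big|\,X_0=x\big)=E\,W_\Delta^k .
\end{equation}

These functions lie outside the usual framework. No non-constant function with such conditional moments is integrable under the invariant law (Lemma \ref{notL1}), so the customary assumptions of polynomial growth or square integrability exclude all of them. We show that they can nevertheless be used, because only their behaviour over one sampling interval matters. There are three main results.
\begin{itemize}
\item For a drift of at most linear growth and a diffusion coefficient bounded above and below, (\ref{g}) is rate optimal and efficient under (\ref{hf}) alone. It is also consistent and asymptotically normal for small fixed $\Delta$ (Theorem \ref{main}).
\item In the same class the sequence $(\varphi_k)$ is complete. In regular models it gives an estimator that attains the Fisher information bound at fixed $\Delta$, without evaluating or simulating the transition law (Theorems \ref{complete} and \ref{fixed}).
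\item Conditional moments that are polynomial in time exist if and only if at least one boundary is natural. Otherwise no unbiased, square integrable estimating function that is polynomial in $\Delta$ can identify the time scale (Theorem \ref{dich}). Even then, (\ref{g}) comes arbitrarily close to efficiency when $\Delta_n\log n\to0$ (Theorem \ref{local}).
\end{itemize}

The analytic ingredients are classical. The iterated integrals are those used to solve the eigenvalue equation of a diffusion by power series (\citealp{IM65}), and \cite{KOT17} use the associated heat polynomials for parabolic equations. The two local martingales behind (\ref{phi12}) appear in \cite{A65}. When such processes are true martingales was studied by \cite{L73}, \cite{Ko06} and \cite{UZ17}, and (\ref{gauss}) is a short deduction from the last of these papers. Reaching efficiency through a complete system of moments, with a ridge weight matrix, is the method of \cite{CF00} and \cite{CCFG07}, who use characteristic functions. What is new, as far as we know, is the use of the $\varphi_k$ for estimation, together with the three results above.

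Section 2 gives the conditions and defines the $\varphi_k$. Section 3 determines when exact polynomial moments exist. Section 4 treats (\ref{g}), and Section 5 treats full efficiency at a fixed sampling interval. All proofs are in Section 6, and Section 7 states what is left open.

\section{Model, conditions and notation}

The state space is an interval $(\ell,r)$. The coefficients are Borel functions of $x$, and $b$, $v$ and $1/v$ are bounded on compact subintervals. Then (\ref{sde}) has a weak solution, unique in law, until it leaves $(\ell,r)$; see \citet[Section 5.5]{KaS91}. We write $E_x$ for expectation given $X_0=x$ and $P_tf(x)=E_xf(X_t)$. The parameter is omitted when it is fixed.

For a reference point $x^\#$, the scale density, the speed density and the generator are
\[
s(x)=\exp\Big(-2\int_{x^\#}^x\frac bv\Big),\qquad m=\frac2{vs},\qquad
Lf=bf'+\tfrac12vf''=\frac1m\Big(\frac{f'}s\Big)'.
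\]
We apply $L$ to functions with a locally absolutely continuous derivative, for which It\^o's formula is valid. On functions of $(y,x)$ it acts on $y$.

The boundary $r$ is inaccessible if $\int_{x^\#}^rs(z)\int_{x^\#}^zm(u)\,du\,dz=\infty$. An inaccessible boundary $r$ is an {\it entrance} boundary if
\begin{equation}\label{entr}
\int_{x^\#}^rs(z)\int_z^rm(u)\,du\,dz<\infty,
\end{equation}
and is {\it natural} otherwise. The definitions for $\ell$ are symmetric. We call $X$ {\it ergodic} if $m$ is integrable and $s$ is integrable at neither boundary. Both boundaries are then inaccessible, and the invariant law $\mu$ has a density, also denoted by $\mu$, proportional to $m$.

\begin{defi}
Let $\cK_xf(y)=\int_x^ys(z)\int_x^zf(u)m(u)\,du\,dz$. The {\em generalized powers} are $\varphi_0=1$, the function $\varphi_1$ in (\ref{phi12}), and
\[
\varphi_k(\cdot,x)=\tfrac12k(k-1)\,\cK_x\varphi_{k-2}(\cdot,x),\qquad k\ge2 .
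\]
\end{defi}

This agrees with (\ref{phi12}) for $k=2$. For a Wiener process, $\varphi_k(y,x)=(y-x)^k$. Since $L\cK_xf=f$, we always have
\begin{equation}\label{Lphi}
L\varphi_1=0,\qquad L\varphi_k=\tfrac12k(k-1)\varphi_{k-2},\quad k\ge2 .
\end{equation}

The statistical results use one or both of the following conditions. Neither requires continuity in $x$.

\begin{con}\label{cloc}
The set $\Theta$ is compact and convex, and the true value $\theta_0$ is an interior point. The functions $b$ and $v$ are three times continuously differentiable in $\theta$, and
\[
\Lambda(x)=1+\sup_{\theta\in\Theta}\Big\{\frac1{v(x;\beta)}+\sum_{j=0}^3\big(|\partial_\theta^jb(x;\theta)|+|\partial_\theta^jv(x;\beta)|\big)\Big\}
\]
is bounded on compact subintervals. Under $\theta_0$ the process is ergodic and stationary, with invariant law $\mu$.
\end{con}

\begin{con}\label{cglob}
The state space is $\R$, the law $\mu$ has moments of all orders, and there is a constant $K\ge1$ such that for all $x$ and $\theta$
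\[
K^{-1}\le v(x;\beta)\le K,\qquad |b(x;\theta)|\le K(1+|x|),\qquad \Lambda(x)\le K(1+|x|)^K .
\]
\end{con}

Under Condition \ref{cglob}, $s(z)m(u)$ is bounded away from zero for $|u-z|\le1/(1+|z|)$. The boundary integrals therefore diverge at least like $\int dz/(1+|z|)$, so both boundaries are natural for every $\theta$.

A smooth increasing change of the state variable, not depending on $\theta$, preserves the $\varphi_k$ and (\ref{g}). It is thus enough that Condition \ref{cglob} holds after such a change. This is why we let the drift depend on $\beta$. For instance, if $\sigma=\beta\sqrt{1+x^2}$ and the drift grows linearly, then $\operatorname{arsinh}X$ has a constant diffusion coefficient and a bounded drift.

\subsection{Examples}

Let $S$, $M$ and $F$ be primitives of $s$, $m$ and $sM$. Then
\[
\varphi_1(y,x)=\frac{S(y)-S(x)}{\sigma(x)s(x)},\qquad
\varphi_2(y,x)=F(y)-F(x)-M(x)[S(y)-S(x)].
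\]
For a given $\theta$, three primitives of one variable thus serve all observations and all $\Delta$.

For the hyperbolic diffusion, $b=-\alpha x/\sqrt{1+x^2}$ and $v=\beta$, the density $s$ is proportional to $\exp(2\alpha\sqrt{1+x^2}/\beta)$. Here the three primitives replace the simulations used by \cite{BS95}.

Sometimes the primitives are elementary. Let $b=-\alpha\operatorname{sgn}x$, and let $v$ equal $\beta_+$ for $x\ge0$ and $\beta_-$ for $x<0$. With $c=2\alpha/v(x)$ we have $s(x)=e^{c|x|}$ and
\[
S(x)=\operatorname{sgn}(x)\frac{e^{c|x|}-1}{c},\quad
M(x)=\operatorname{sgn}(x)\frac{1-e^{-c|x|}}{\alpha},\quad
F(x)=\frac{e^{c|x|}-1-c|x|}{\alpha c}.
\]
Both models satisfy Conditions \ref{cloc} and \ref{cglob}, with a bounded drift, when the parameters are positive.

\section{Exact conditional moments}

In this section $\theta$ is fixed, and the two conditions above are not assumed.

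\begin{theo}\label{moments}
Suppose both boundaries are natural. Then, for all $k\ge0$, $t>0$ and $x,z\in(\ell,r)$, the variable $\varphi_k(X_t,x)$ is integrable given $X_0=z$, and
\[
E_z\varphi_k(X_t,x)=\sum_{0\le j\le k/2}\frac{k!}{j!\,(k-2j)!}\Big(\frac t2\Big)^j\varphi_{k-2j}(z,x).
\]
In particular (\ref{gauss}) holds.
\end{theo}

We say that a Borel function $f$ has {\it polynomial conditional moments} if, for each $x$, $P_t|f|(x)$ is finite for all $t>0$ and $P_tf(x)$ is a polynomial in $t>0$. Functions that are constant almost everywhere are called trivial.

\begin{theo}\label{dich}
Let $X$ be ergodic.
\begin{itemize}
\item[(1)] A non-trivial function with polynomial conditional moments exists if and only if at least one boundary is natural.
\item[(2)] If $\ell$ is entrance and $r$ is natural, the functions $f_j=\cK_\ell^j1$ are finite, and $P_tf_j=\sum_{i=0}^jt^if_{j-i}/i!$.
\item[(3)] Let both boundaries be entrance, let $X$ be stationary, and let $g(\Delta,y,x)=\sum_{j=0}^k\Delta^jg^{(j)}(y,x)$. Suppose that, for all $\Delta$ in some open interval, every $g^{(j)}(X_\Delta,X_0)$ is square integrable and $Eg(\Delta,X_\Delta,X_0)=0$. Then
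\[
Eg(\Delta,X_{c\Delta},X_0)=0\qquad\text{for all }c>0\text{ and }\Delta>0 .
\]
\end{itemize}
\end{theo}

In case (2), which includes the square-root process,
\[
\tfrac12v\,(f_1'f_2''-f_2'f_1'')(x)=s(x)\int_\ell^x[f_1(x)-f_1(u)]\,m(u)\,du>0 .
\]
So the linear equations in \citet[Section 4]{S24} for weights satisfying (\ref{jac}) can be solved for the pair $f_1,f_2$.

In case (3), the estimating function cannot distinguish $(b,v)$ from $(cb,cv)$. An example is the double-well model $b=\alpha(x-x^3)$, $v=\beta$, where no estimating function of this kind identifies both parameters.

Even with natural boundaries, finite variances may require a bound on $\Delta$. The next example shows that no other choice of functions avoids this.

\begin{ex}\label{ou}
{\em Let $dX_t=-\alpha X_tdt+\sigma dW_t$. The proof of Lemma \ref{bounds} gives $|\varphi_k(y,x)|\le C|y-x|^k\exp(\alpha(x^2+y^2)/\sigma^2)$. The transition density $p_\Delta(x,\cdot)$ is Gaussian with variance $\sigma^2(1-e^{-2\alpha\Delta})/(2\alpha)$. Hence all $\varphi_k$ have finite conditional variance when $2\alpha\Delta<\log2$.

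When $2\alpha\Delta>\log2$, we have $\int\mu(y)^2/p_\Delta(x,y)\,dy<\infty$. By the Cauchy--Schwarz inequality, a function with finite conditional variance is then in $L^1(\mu)$. If it also has polynomial conditional moments, it is trivial by Lemma \ref{notL1}. The dividing line is a lag-one autocorrelation of $1/\sqrt2$.}\qed
\end{ex}

\section{Efficient estimating functions}

For an interval $J$, define
\[
G_n(\theta)=\sum_{i=1}^n1_J(X_{(i-1)\Delta_n})\,g(\Delta_n,X_{i\Delta_n},X_{(i-1)\Delta_n};\theta),
\]
with $g$ from (\ref{g}). The indicator involves only the starting point of each transition, so it does not affect the martingale property.

To choose among the zeros of $G_n$, let $Q_n(\theta)$ be the same sum with $g$ replaced by
\begin{equation}\label{contrast}
\frac{(y-x)^2}{v(x;\beta)}-2b(x;\theta)(y-x)+\Delta\big[\log v(x;\beta)+b(x;\theta)^2\big].
\end{equation}
Let $\tilde\theta_n$ minimize $Q_n$ over $\Theta$. Our estimator $\hat\theta_n$ is the zero of $G_n$ closest to $\tilde\theta_n$.

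Let $A_n$ be the diagonal matrix that multiplies $\alpha$ by $\sqrt{n\Delta_n}$ and $\beta$ by $\sqrt n$. With the coefficients evaluated at $\theta_0$, put
\[
\cI_J=\begin{pmatrix}\displaystyle\int_J\frac{\partial_\alpha b\,\partial_\alpha b^T}{v}\,d\mu&0\\
0&\displaystyle\frac12\int_J\frac{\partial_\beta v\,\partial_\beta v^T}{v^2}\,d\mu\end{pmatrix},
\qquad \cI=\cI_{(\ell,r)} .
\]
We say that $\theta_0$ is {\it identifiable on $J$} if no other $\theta\in\Theta$ gives the same $b$ and $v$ almost everywhere on $J$.

\begin{theo}\label{main}
Assume Conditions \ref{cloc} and \ref{cglob}, that $\theta_0$ is identifiable on $\R$, and that $\cI$ is invertible. Take $J=[-\Delta_n^{-1/2},\Delta_n^{-1/2}]$. Then $G_n$ is a martingale estimating function for every $\Delta_n$, and the following holds.
\begin{itemize}
\item[(1)] If $\Delta_n\to0$ and $n\Delta_n\to\infty$, then $\hat\theta_n$ is uniquely defined with probability tending to one, and
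\[
A_n(\hat\theta_n-\theta_0)\tod N(0,\cI^{-1}).
\]
\item[(2)] There is a $\Delta^*>0$ such that the same is true for every fixed $\Delta_n=\Delta\le\Delta^*$, with a covariance matrix $\Sigma(\Delta)$ in place of $\cI^{-1}$. Moreover $\Sigma(\Delta)\to\cI^{-1}$ as $\Delta\to0$.
\end{itemize}
\end{theo}

The rates and the covariance in (1) are those that define rate optimality and efficiency in \cite{S24}. They are the lower bound established by \cite{G02} for smooth coefficients. The theorem applies, for example, to $\Delta_n=1/\log\log n$, for which $n\Delta_n^p\to\infty$ for every $p$.

By Theorem \ref{dich}, exactness cannot extend to all ergodic diffusions. But the failure is caused by paths that travel far within one sampling interval, and these are exponentially rare. This gives a result without any growth condition.

\begin{theo}\label{local}
Assume Condition \ref{cloc}. Let $J\subset(\ell,r)$ be a compact interval on which $\theta_0$ is identifiable and for which $\cI_J$ is invertible. If $\Delta_n\log n\to0$ and $n\Delta_n\to\infty$, then $\hat\theta_n$ is uniquely defined with probability tending to one, and
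\[
A_n(\hat\theta_n-\theta_0)\tod N(0,\cI_J^{-1}).
\]
\end{theo}

If $\cI$ is finite, then $\cI_J\uparrow\cI$ as $J\uparrow(\ell,r)$, so the loss of efficiency can be made arbitrarily small. The condition $\Delta_n\log n\to0$ follows from $n\Delta_n^p\to0$, whatever the value of $p$. Thus the single formula (\ref{g}) covers the sampling schemes of the expansions of all orders. It does so also for the double-well model and for models on a half-line or a bounded interval.

\section{Efficiency at a fixed sampling interval}

For fixed $\Delta$, two functions do not in general carry all the information, but the full sequence does. For $j\ge0$ and $k\ge1$, put
\[
h_{jk}(y,x;\theta)=\frac{x^je^{-x^4}}{j!\,k!}\big[\varphi_k(y,x;\theta)-EW_\Delta^k\big].
\]
The factor in front only ensures summability. Let $p_\Delta(x,y;\theta)$ be the transition density, and let $\pi_\theta(x,y)=\mu(x)p_\Delta(x,y;\theta)$, where $\mu$ is the invariant density under $\theta_0$. The square integrable martingale estimating functions at $\theta_0$ form the space
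\[
\mathcal H=\{f\in L^2(\pi_{\theta_0}):E_{\theta_0}(f(X_\Delta,X_0)\,|\,X_0)=0\}.
\]

\begin{theo}\label{complete}
Assume Conditions \ref{cloc} and \ref{cglob}. There is a $\bar\Delta>0$, depending only on $K$, such that the following holds for $\Delta<\bar\Delta$. For all $x$ and $\theta$, the functions $\varphi_k(\cdot,x;\theta)$, $k\ge0$, span a dense subspace of $L^2(p_\Delta(x,y;\theta)dy)$. The functions $h_{jk}(\cdot,\cdot;\theta_0)$ span a dense subspace of $\mathcal H$. If $b$ is bounded, one can take $\bar\Delta=\infty$.
\end{theo}

The optimal estimating function of \cite{GH87} in a linear class is the projection of the score on that class. By the theorem, its information increases to the Fisher information as more of the $h_{jk}$ are used. The optimal weights are not explicit, but they can be estimated. We need the usual regularity under which the Fisher information is defined, and a mixing condition.

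\begin{con}\label{creg}
\begin{itemize}
\item[(1)] There is a score function $U(y,x)$ with coordinates in $L^2(\pi_{\theta_0})$ such that
\[
\big\|\sqrt{\pi_\theta}-\sqrt{\pi_{\theta_0}}-\tfrac12(\theta-\theta_0)^TU\sqrt{\pi_{\theta_0}}\big\|_{L^2(\R^2)}=o(|\theta-\theta_0|),
\]
and the Fisher information $\cI(\Delta)=\int UU^T\pi_{\theta_0}$ is invertible.
\item[(2)] Under $\theta_0$ the generator has a spectral gap in $L^2(\mu)$.
\end{itemize}
\end{con}

Part (2) holds, for instance, if $\operatorname{sgn}(x)\,b(x;\theta_0)\le-c<0$ for large $|x|$.

Let $N_n$ be any sequence tending to infinity, and let $h^{(n)}$ be the vector of the $h_{jk}$ with $j,k\le N_n$. Write $h_i^{(n)}(\theta)=h^{(n)}(X_{i\Delta},X_{(i-1)\Delta};\theta)$ and $H_n(\theta)=n^{-1}\sum_{i=1}^nh_i^{(n)}(\theta)$. Let $\bar\theta_n$ minimize $|H_n|$ over $\Theta$, and put
\[
\hat D=\partial_{\theta^T}H_n(\bar\theta_n),\quad
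\hat V=\frac1n\sum_{i=1}^nh_i^{(n)}(\bar\theta_n)h_i^{(n)}(\bar\theta_n)^T,\quad
\hat B=(\hat V+n^{-1/5}\,\mathrm{Id})^{-1}\hat D .
\]
The estimator is
\[
\theta_n^*=\bar\theta_n-(\hat B^T\hat D)^{-1}\hat B^TH_n(\bar\theta_n).
\]

\begin{theo}\label{fixed}
Assume Conditions \ref{cloc}, \ref{cglob} and \ref{creg}, that $\theta_0$ is identifiable on $\R$, and that $\Delta<\bar\Delta$ is fixed. Then
\[
\sqrt n(\theta_n^*-\theta_0)=\cI(\Delta)^{-1}\frac1{\sqrt n}\sum_{i=1}^nU(X_{i\Delta},X_{(i-1)\Delta})+o_P(1)\tod N\big(0,\cI(\Delta)^{-1}\big).
\]
\end{theo}

This is the expansion that characterizes efficient estimators in the exact discrete-time model. A likelihood expansion must have enough terms to make its bias $o(n^{-1/2})$. Here every truncation is unbiased, which is why $N_n$ may grow arbitrarily slowly.

\section{Proofs and lemmas}

We use the following standard facts about a diffusion with inaccessible boundaries; see \citet[Chapter 4]{IM65}. The transition density is $q_t(x,y)m(y)$, where $q$ is positive, jointly continuous for $t>0$, and symmetric in $x$ and $y$. The semigroup $P_t$ is a strongly continuous contraction semigroup on $L^1(m)$ and on $L^2(m)$. On $L^2(m)$ its generator is a self-adjoint realization of $L$, with quadratic form $\frac12\int f'^2vm$ on smooth functions of compact support.

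Let $\tau_x$ be the hitting time of $x$. The resolvent density $\rho=\int_0^\infty e^{-t}q_t\,dt$ satisfies $\rho(y,z)=\rho(y,y)E_ze^{-\tau_y}$. The Green function of the process killed at $x$ is at most $|\int_x^ys|$ at the point $(y,y)$. Splitting at $\tau_x$ therefore gives
\begin{equation}\label{green}
\rho(y,z)\le\rho(y,y)\le\rho(x,x)+\Big|\int_x^ys\Big| .
\end{equation}

The solutions of $Lu=u$ are spanned by a positive increasing solution $u_+$ and a positive decreasing solution $u_-$, which are unbounded at $r$ and at $\ell$ respectively. By Theorem 1 of \cite{UZ17}, $e^{-t}u_+(X_t)$ is a martingale from every starting point if $r$ is natural, and so is $e^{-t}u_-(X_t)$ if $\ell$ is natural.

The letter $C$ denotes constants that may change from line to line.

\subsection{Proofs for Section 3}

\pf{Proof of Theorem \ref{moments}}
The operator $\cK_x$ preserves positivity. The function $\cK_x^j1$ increases as its argument moves away from $x$, so induction gives $0\le\cK_x^j1\le(\cK_x1)^j/j!$. Hence $u=\sum_{j\ge0}\cK_x^j1$ converges locally uniformly and solves $Lu=u$. It is a linear combination of $u_+$ and $u_-$, so $e^{-t}u(X_t)$ is a martingale.

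Fix a small $\delta>0$. For $y>x+\delta$ we have $\cK_x1(y)\ge\int_x^{x+\delta}m\cdot\int_{x+\delta}^ys$, and similarly for $y<x-\delta$. Thus $|\varphi_1|\le C(1+\cK_x1)$. Applying powers of $\cK_x$ gives $|\varphi_k|\le C_ku$ for every $k$.

By (\ref{Lphi}) and It\^o's formula,
\[
\sum_{0\le j\le k/2}\frac{(t-t')^j}{j!}\,L^j\varphi_k(X_{t'},x),\qquad 0\le t'\le t,
\]
is a local martingale in $t'$. Its absolute value is at most a constant times the martingale $e^{-t'}u(X_{t'})$. Its values at stopping times bounded by $t$ are therefore uniformly integrable, so it is a martingale. Equate the means at $t'=0$ and $t'=t$, and use $L^j\varphi_k=2^{-j}k!\,\varphi_{k-2j}/(k-2j)!$. Finally, (\ref{gauss}) follows because $\varphi_k(x,x)=0$ for $k\ge1$. \qed

\begin{lem}\label{notL1}
If $X$ is ergodic and $f\in L^1(\mu)$ has polynomial conditional moments, then $f$ is trivial.
\end{lem}

\pf{Proof}
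We have $\int|P_tf|\,d\mu\le\int|f|\,d\mu$. By Fatou's lemma, for almost every $x$ the polynomial $P_tf(x)$ does not diverge as $t\to\infty$, so it is constant in $t$. Thus $P_tf$ is the same element of $L^1(\mu)$ for all $t>0$. It converges to $f$ as $t\to0$ and to $\int f\,d\mu$ as $t\to\infty$. \qed

\pf{Proof of Theorem \ref{dich}}
We begin with (2). The entrance condition at $\ell$ says that $\cK_\ell1$ is finite. As in the proof of Theorem \ref{moments}, $u=\sum_jf_j$ converges and solves $Lu=u$. It is bounded near $\ell$, so it is a multiple of $u_+$, and $e^{-t}u(X_t)$ is a martingale. Since $0\le f_j\le u$ and $Lf_j=f_{j-1}$, the same domination argument proves (2). With the symmetric case and Theorem \ref{moments}, this proves the ``if'' part of (1).

Now let both boundaries be entrance. For $y>a$ we have $E_y\tau_a=\int_a^ys(z)\int_z^rm(u)\,du\,dz$, and similarly for $y<a$. By (\ref{entr}), for given $t$ there is a compact interval $J$ whose hitting time $\tau_J$ satisfies $\sup_yE_y\tau_J\le t/8$. From any starting point, $\tau_J\le t/4$ with probability at least $\frac12$. Apply the strong Markov property at $\tau_J$ in one variable of $q$ and then, by symmetry, in the other. This gives, for all $x$ and $y$,
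\begin{equation}\label{lower}
q_t(x,y)\ge\tfrac14\min\{q_{t'}(z,z'):z,z'\in J,\ t/2\le t'\le t\}>0 .
\end{equation}
Hence $P_t|f|(x)<\infty$ implies $f\in L^1(\mu)$, and Lemma \ref{notL1} completes the proof of (1).

In (3), the bound (\ref{lower}) shows that $g^{(j)}\in L^2(\mu\otimes\mu)$. The function $q_t(y,y)$ decreases in $t$, so $te^{-t}q_t(y,y)\le\rho(y,y)$. By (\ref{green}), (\ref{entr}) and Fubini's theorem, $\int q_t(y,y)m(y)\,dy<\infty$ for all $t>0$. Thus $P_t$ is a Hilbert--Schmidt operator, and the distinct eigenvalues $\lambda_0<\lambda_1<\cdots$ of $-L$ satisfy $\sum_ie^{-\lambda_it}<\infty$. Expanding $q_t$ in eigenfunctions gives absolutely convergent series
\[
Eg^{(j)}(X_t,X_0)=\sum_ic_{ji}e^{-\lambda_it},\qquad t>0 .
\]
The function $\sum_ie^{-\lambda_it}\sum_jc_{ji}t^j$ is analytic for $t>0$ and vanishes on an interval, so it vanishes identically. If some polynomial $\sum_jc_{ji}t^j$ were non-zero, the term with the smallest such $i$ would dominate as $t\to\infty$. Hence all $c_{ji}$ are zero, and $Eg^{(j)}(X_t,X_0)=0$ for all $j$ and $t$. \qed

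\subsection{Bounds on the generalized powers}

Assume Condition \ref{cloc}. With $z$ ranging between $x$ and $y$, put
\[
\Lambda(y,x)=(1+|y-x|)\sup_z\Lambda(z),\qquad
\Xi(y,x)=\exp\Big(2\Big|\int_x^y\sup_\theta\frac{|b|}v\Big|\Big).
\]
The letter $R$ denotes any function of $(y,x,\theta)$ that is bounded in norm by $C\Lambda(y,x)^C\,\Xi(y,x)$.

\begin{lem}\label{bounds}
For $k=1,2$ and $j\le2$, we have $\partial_\theta^j\varphi_k=(y-x)^kR$, and $\partial_y\partial_\theta^j\varphi_k$ and $\partial_y^2\partial_\theta^j\varphi_k$ are of type $R$. Both $\partial_\alpha\varphi_2$ and $\partial_\theta\partial_\alpha\varphi_2$ are of the form $(y-x)^3R$. Under Condition \ref{cglob}, for all $k\ge1$ and $j\le2$,
\begin{equation}\label{allk}
|\varphi_k|\le K^{k/2}|y-x|^k\,\Xi,\qquad |\partial_\theta^j\varphi_k|\le k^2K^{k/2}|y-x|^kR,
\end{equation}
with $R$ independent of $k$.
\end{lem}

\pf{Proof}
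Unwinding the definition shows that $\varphi_k$ is, up to sign, $k!$ times an integral over $k$ ordered points between $x$ and $y$. This domain has volume $|y-x|^k/k!$. The integrand is the product of $\lfloor k/2\rfloor$ values of $1/v$, a factor $1/\sigma(x)$ if $k$ is odd, and the exponential of $\mp2\int b/v$ over a union of disjoint subintervals. The exponential is at most $\Xi$. The first two $\theta$-derivatives of the logarithm of the integrand are bounded by $Ck\Lambda(y,x)^C$. This proves the bounds on $\partial_\theta^j\varphi_k$.

The parameter $\alpha$ occurs only in the exponent, so differentiation with respect to $\alpha$ gives a further factor $|y-x|$. The bound on the first $y$-derivative is read off from (\ref{phi12}). The bound on the second follows from $\partial_y^2\varphi_k=2(L\varphi_k-b\,\partial_y\varphi_k)/v$. \qed

\begin{lem}\label{mom}
Assume also Condition \ref{cglob}, and let $Y=\sup_{t\le\Delta}|X_t-X_0|$. For every $p\ge1$ there is a $\delta_p\in(0,1]$, depending only on $p$ and $K$, with the following property. For every $c\ge0$ and every function of type $R$, there is a $C$ such that
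\[
E_x\Big(e^{cY}\sup_{t\le\Delta,\ \theta}|R(X_t,x;\theta)|^p\Big)\le C(1+|x|)^Ce^{C\Delta x^2},\qquad
E_xY^p\le C\Delta^{p/2}(1+|x|)^p
\]
for all $x$ and $\Delta\le\delta_p$, under any parameter value. If $b$ is bounded, the bounds hold for every $\Delta$, with $C$ depending on $\Delta$.
\end{lem}

\pf{Proof}
Let $Y^*=\sup_{t\le\Delta}|\int_0^t\sigma(X)\,dW|$. The exponential martingale inequality bounds the probability of $\{Y^*>u\}$ by $2\exp(-u^2/(2K\Delta))$. Hence $E_x\exp(Y^{*2}/(4K\Delta))\le3$. Gronwall's inequality gives $Y\le e^{K\Delta}(K\Delta(1+|x|)+Y^*)$, which proves the second bound.

For $t\le\Delta\le1$ we have $\Lambda(X_t,x)\le C(1+|x|)^Ce^{CY}$ and $\log\Xi(X_t,x)\le2K^2Y(1+|x|+Y)$. So the variable in the first bound is at most
\[
C(1+|x|)^C\exp\big(C\Delta x^2+C(1+|x|)Y^*+p\,C_KY^{*2}\big),
\]
where $C_K$ depends only on $K$. Now $C(1+|x|)Y^*\le C'\Delta(1+x^2)+Y^{*2}/(8K\Delta)$. It is therefore enough to choose $\delta_p$ with $p\,C_K\le1/(8K\delta_p)$. If $b$ is bounded, then $\log\Xi(X_t,x)\le CY$, and the term $p\,C_KY^{*2}$ is absent. \qed

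\subsection{Proofs for Section 4}

We prove Theorems \ref{main} and \ref{local} together. Expectations are under $\theta_0$, and $b_0$, $v_0$ and $L_0$ refer to $\theta_0$.

For Theorem \ref{main}, put $\chi=1\{\Delta X_0^2\le1\}$, $T=\Delta$ and $J_0=\R$.

For Theorem \ref{local}, put $\chi=1_J(X_0)$ and $J_0=J$. Choose $\delta>0$ so that the closed $\delta$-neighbourhood of $J$ lies in $(\ell,r)$, and put $T=\Delta\wedge\inf\{t:|X_t-X_0|\ge\delta\}$. The coefficients are bounded on this neighbourhood, so $P(\chi=1,\,T<\Delta)\le2e^{-c/\Delta}$ for small $\Delta$ and some $c>0$. Since $\Delta_n\log n\to0$, we have $ne^{-c/\Delta_n}\to0$. We may therefore replace $(\Delta,X_\Delta)$ by $(T,X_T)$, and likewise in every sampling interval. With probability tending to one, this changes neither of the functions $G_n$ and $Q_n$.

In both cases, for each $p$ and all sufficiently small $\Delta$,
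\begin{equation}\label{star}
E\Big(\chi\sup_{t\le T,\ \theta}|R(X_t,X_0;\theta)|^p\Big)\le C,\qquad E\big(\chi|X_T-X_0|^p\big)\le C\Delta^{p/2}.
\end{equation}
This follows from Lemma \ref{mom} in the first case and from boundedness in the second. Only finitely many values of $p$ are used below. If $Z$ is a functional of the path on $[0,\Delta]$, then $Z_i$ denotes the same functional of the path on the $i$th sampling interval.

\begin{lem}\label{lln}
Assume (\ref{hf}), and let $Z$ depend on $n$. Suppose $E|Z|^2=o(n)$ and $E(Z\,|\,X_0)\to z(X_0)$ in $L^1$, where $z\in L^2(\mu)$. Then $n^{-1}\sum_{i=1}^nZ_i\to\int z\,d\mu$ in probability.
\end{lem}

\pf{Proof}
The variables $Z_i-E(Z_i\,|\,X_{(i-1)\Delta_n})$ are martingale differences, so their average has variance $o(1)$. Replacing the conditional means by $z(X_{(i-1)\Delta_n})$ changes their average by $o(1)$ in $L^1$. Let $\nu$ be the spectral measure of $-L_0$ for a coordinate of $z-\int z\,d\mu$. By ergodicity it has no atom at zero. The variance of the remaining average is
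\[
\int\frac1{n^2}\sum_{i,j}e^{-\lambda\Delta_n|i-j|}\,\nu(d\lambda)\le\int\min\Big\{1,\frac2{n(1-e^{-\lambda\Delta_n})}\Big\}\,\nu(d\lambda),
\]
which tends to zero by dominated convergence. \qed

\begin{lem}\label{unif}
Let $f(y,x;\theta)$ and $a(x;\theta)$ be twice continuously differentiable in $\theta$, with $f(x,x;\theta)=0$. For $j\le2$, suppose that $\partial_\theta^jf$ has a locally absolutely continuous $y$-derivative, and that $\partial_y\partial_\theta^jf$, $\partial_y^2\partial_\theta^jf$ and $\partial_\theta^ja$ are of type $R$. Suppose also that $L_0f$ is a finite sum of products of a Borel function of $y$ and a function that is continuous in $y$. Put
\begin{gather*}
Z(\theta)=\chi\,[f(X_T,X_0;\theta)+Ta(X_0;\theta)],\qquad \bar Z_n=\frac1{n\Delta_n}\sum_{i=1}^nZ_i,\\
z_\Delta(\theta)=\frac{EZ(\theta)}\Delta,\qquad z_0(\theta)=\int_{J_0}[L_0f(x,x;\theta)+a(x;\theta)]\,\mu(dx).
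\end{gather*}
Then $z_\Delta\to z_0$ in $C^1(\Theta)$ as $\Delta\to0$. Moreover $\bar Z_n-z_{\Delta_n}\to0$ in $C^1(\Theta)$ in probability, both under (\ref{hf}) and for every sufficiently small fixed $\Delta$.
\end{lem}

\pf{Proof}
It\^o's formula gives, for $j\le2$,
\[
\partial_\theta^jZ=\chi\int_0^T(L_0\partial_\theta^jf+\partial_\theta^ja)(X_t,X_0)\,dt+\chi\int_0^T\sigma(X_t)\,\partial_y\partial_\theta^jf(X_t,X_0)\,dW_t .
\]
Fix $p>\max(d,2)$. By (\ref{star}) and the inequalities of Minkowski and Burkholder, the $L^p$-norm of $\partial_\theta^j\bar Z_n(\theta)$ is at most $C(1+(n\Delta_n)^{-1/2})$, uniformly in $\theta$. Also $|\partial_\theta^jz_\Delta|\le C$. The Sobolev space $W^{2,p}$ on the interior of $\Theta$ is compactly embedded in $C^1(\Theta)$. Hence $(\bar Z_n)$ is tight and $(z_\Delta)$ is relatively compact in $C^1(\Theta)$. It remains to prove convergence for each fixed $\theta$.

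By Lusin's theorem, a Borel function $w$ agrees with a continuous function outside a set of arbitrarily small $\mu$-measure. By stationarity it follows that
\begin{equation}\label{lusin}
w(X_t)\to w(X_0)\quad\text{in probability as }t\to0 .
\end{equation}
Together with (\ref{star}), this shows that the $dt$-integral above, divided by $\Delta$, converges in $L^1$ to $1_{J_0}(X_0)(L_0f+a)(X_0,X_0)$ when $j=0$. The stochastic integral has conditional mean zero, so $z_\Delta(\theta)\to z_0(\theta)$. Since $E|Z/\Delta|^2=O(1/\Delta)$, Lemma \ref{lln} gives the convergence of $\bar Z_n(\theta)$ under (\ref{hf}). For fixed $\Delta$ it follows from the ergodic theorem. \qed

\pf{Proof of Theorems \ref{main} and \ref{local}}
The martingale property in Theorem \ref{main} follows from Theorem \ref{moments}.

{\it Existence and consistency.} Apply Lemma \ref{unif} to (\ref{contrast}). The limit is
\[
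\int_{J_0}\big[v_0/v+\log v+(b-b_0)^2-b_0^2\big]\,d\mu .
\]
By identifiability it has its only minimum at $\theta_0$. So for every $\varepsilon>0$ we have $P(|\tilde\theta_n-\theta_0|<\varepsilon)\to1$, both under (\ref{hf}) and for fixed $\Delta$ below a bound depending on $\varepsilon$.

Put $c_\theta=b_0-b\,v_0/v$. Then $L_0=(v_0/v)L_\theta+c_\theta\partial_y$, so
\[
L_0\varphi_1=c_\theta(y)\,\partial_y\varphi_1,\qquad L_0\varphi_2=(v_0/v)(y)+c_\theta(y)\,\partial_y\varphi_2 .
\]
With Lemma \ref{bounds}, this shows that Lemma \ref{unif} applies to (\ref{g}). From now on $Z=(Z^{(1)},Z^{(2)})$ refers to (\ref{g}), so that $\bar Z_n=G_n/(n\Delta_n)$. The limit is
\[
z_0(\theta)=\Big(\int_{J_0}\frac{\partial_\alpha b}v\,c_\theta\,d\mu,\ \int_{J_0}\frac{\partial_\beta v}{2v}\Big(\frac{v_0}v-1\Big)d\mu\Big).
\]
Its Jacobian $\Gamma$ at $\theta_0$ is block upper triangular, with the same diagonal blocks as $-\cI_{J_0}$. Hence $\Gamma$ is invertible. At $\theta_0$ the $dt$-integral in the It\^o representation of $Z$ vanishes. So the $Z_i(\theta_0)$ are martingale differences, and $\bar Z_n(\theta_0)\to0$ in probability.

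Choose $\varepsilon$ so that the closed ball of radius $4\varepsilon$ about $\theta_0$ lies in $\Theta$ and $\|\mathrm{Id}-\Gamma^{-1}\partial_{\theta^T}z_0\|\le\frac14$ on it. By Lemma \ref{unif}, $\|\mathrm{Id}-\Gamma^{-1}\partial_{\theta^T}\bar Z_n\|\le\frac12$ on the ball with probability tending to one. This holds under (\ref{hf}) and for fixed $\Delta\le\Delta^*$, if $\Delta^*$ is small enough. With probability tending to one, $\theta\mapsto\theta-\Gamma^{-1}\bar Z_n(\theta)$ is therefore a contraction of the ball into itself. Then $G_n$ has exactly one zero in the ball, within $2|\Gamma^{-1}\bar Z_n(\theta_0)|$ of $\theta_0$. This zero is eventually within $2\varepsilon$ of $\tilde\theta_n$, while all other zeros are more than $3\varepsilon$ from $\tilde\theta_n$. So it equals $\hat\theta_n$, and $\hat\theta_n$ is consistent.

{\it The estimating function at $\theta_0$.} Assume (\ref{hf}), and evaluate all functions at $\theta_0$. Let $\xi=W_\Delta/\sqrt\Delta$, which is standard normal and independent of $X_0$. By (\ref{lusin}) for $w=\sigma$,
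\[
\chi\big[(X_T-X_0)/\sqrt\Delta-\sigma(X_0)\xi\big]\to0\quad\text{in probability.}
\]
Let $x$ be a Lebesgue point of $1/v$ and of $\partial_\alpha b/v$; the variable $X_0$ is almost surely such a point. It follows from (\ref{phi12}) that, as $y\to x$,
\[
\frac{\varphi_1}{y-x}\to\frac1{\sigma(x)},\qquad
\frac{\varphi_2}{(y-x)^2}\to\frac1{v(x)},\qquad
\frac{\partial_\alpha\varphi_2}{(y-x)^3}\to-\frac{2\,\partial_\alpha b(x)}{3v(x)^2}.
\]
Put $\zeta=(Z^{(1)}/\sqrt\Delta,\,Z^{(2)}/\Delta)$. By Lemma \ref{bounds} and (\ref{star}), $\zeta$ and $\Delta^{-3/2}\partial_{\alpha^T}Z^{(2)}$ are bounded in $L^4$. Consequently the following limits hold in $L^2$, with the coefficients evaluated at $X_0$:
\begin{gather}
\zeta-1_{J_0}(X_0)\Big(\frac{\partial_\alpha b}\sigma\,\xi,\ \frac{\partial_\beta v}{2v}(\xi^2-1)\Big)\to0,\label{zeta}\\
\Delta^{-3/2}\partial_{\alpha^T}Z^{(2)}+1_{J_0}(X_0)\frac{\partial_\beta v\,\partial_\alpha b^T}{3\sigma^3}\,\xi^3\to0 .\label{cross}
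\end{gather}
Lemma \ref{lln} and (\ref{zeta}) give $n^{-1}\sum_i\zeta_i\zeta_i^T\to\cI_{J_0}$. The $\zeta_i$ are martingale differences with bounded fourth moments. The martingale central limit theorem (\citealp{HH80}, Theorem 3.2, with a constant limiting variance) yields
\[
A_n\bar Z_n(\theta_0)=n^{-1/2}\sum_{i=1}^n\zeta_i\tod N(0,\cI_{J_0}).
\]

{\it The Jacobian.} Let $\Gamma_n$ be the average of $\partial_{\theta^T}\bar Z_n$ over the segment from $\theta_0$ to $\hat\theta_n$. Then
\begin{equation}\label{taylor}
(A_n\Gamma_nA_n^{-1})\,A_n(\hat\theta_n-\theta_0)=-A_n\bar Z_n(\theta_0),
\end{equation}
and $\Gamma_n\to\Gamma$ in probability. Conjugation by $A_n$ multiplies the upper right block by $\Delta_n^{1/2}$ and the lower left block by $\Delta_n^{-1/2}$. Since $E\xi^3=0$, Lemma \ref{lln} and (\ref{cross}) give $\Delta_n^{-1/2}\partial_{\alpha^T}\bar Z_n^{(2)}(\theta_0)\to0$. By Lemma \ref{bounds}, $|\partial_\theta\partial_\alpha Z^{(2)}|\le\chi|X_T-X_0|^3R$, so
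\[
\sup_\theta\Delta_n^{-1/2}\big|\partial_\theta\partial_\alpha\bar Z_n^{(2)}(\theta)\big|=O_P(1).
\]
Since $\hat\theta_n$ is consistent, the rescaled lower left block tends to zero. Thus $A_n\Gamma_nA_n^{-1}\to-\cI_{J_0}$, and (\ref{taylor}) proves Theorem \ref{main} (1) and Theorem \ref{local}.

{\it Fixed $\Delta$.} Now $(\zeta_i)$ is a stationary ergodic sequence of martingale differences, so $A_n\bar Z_n(\theta_0)\tod N(0,E\zeta\zeta^T)$. The matrix in (\ref{taylor}) converges to $\Gamma(\Delta)=A_n\,\partial_{\theta^T}z_\Delta(\theta_0)A_n^{-1}$, which is invertible and does not depend on $n$. This gives asymptotic normality, with
\[
\Sigma(\Delta)=\Gamma(\Delta)^{-1}E(\zeta\zeta^T)\,(\Gamma(\Delta)^T)^{-1}.
\]
As $\Delta\to0$, we have $E\zeta\zeta^T\to\cI$ by (\ref{zeta}), and $\Gamma(\Delta)\to-\cI$ by Lemma \ref{unif} and (\ref{cross}). \qed

\subsection{Proofs for Section 5}

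The key step is a uniqueness theorem for the moment problem of the generalized powers.

\begin{lem}\label{momprob}
Assume Conditions \ref{cloc} and \ref{cglob}, and fix $\theta$ and $x$. Let $f$ be locally square integrable, with
\[
\int e^{c|y|}\,\Xi(y,x)\,|f(y)|\,m(y)\,dy<\infty\qquad\text{for all }c>0 .
\]
If $\int\varphi_k(y,x)f(y)m(y)\,dy=0$ for all $k\ge0$, then $f=0$ almost everywhere.
\end{lem}

\pf{Proof}
For real $\lambda$ and $i=0,1$, let
\[
u_i(y;\lambda)=\sum_{j\ge0}(-\lambda)^j\cK_x^j\varphi_i(y)=\sum_{j\ge0}\frac{(-2\lambda)^j}{(2j+i)!}\,\varphi_{2j+i}(y,x).
\]
These two functions are a fundamental system for $-Lu=\lambda u$, with initial values at $x$ that do not depend on $\lambda$. By (\ref{allk}), the series are dominated by $Ce^{c|y|}\Xi(y,x)$, with constants depending on $\lambda$ and $x$. Termwise integration gives
\begin{equation}\label{annih}
\int u_i(y;\lambda)f(y)m(y)\,dy=0\qquad\text{for all }\lambda\text{ and }i=0,1 .
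\end{equation}

We use the Weyl--Kodaira expansion theorem (\citealp{W87}, Chapter 8) in the following form. There is a non-negative $2\times2$ matrix measure on the spectrum of $-L$ such that
\[
w\mapsto\hat w(\lambda)=\Big(\int u_i(y;\lambda)w(y)m(y)\,dy\Big)_{i=0,1},
\]
defined for compactly supported $w$, extends to an isometry from $L^2(m)$ into the $L^2$-space of that measure. The isometry turns $-L$ into multiplication by $\lambda$.

Let $f_N=f1_{[-N,N]}$ and $w_N=(1-L)^{-1}f_N$. Since $\int\rho(y,z)m(z)\,dz=1$, the bound (\ref{green}) gives
\[
\|\rho(y,\cdot)\|_{L^2(m)}^2\le\rho(y,y)\le C(1+|y|)\,\Xi(y,x).
\]
By Minkowski's inequality and the assumption on $f$, the sequence $w_N$ converges in $L^2(m)$ to $w=\int\rho(y,\cdot)f(y)m(y)\,dy$. The transform of $w_N$ is $\hat f_N(\lambda)/(1+\lambda)$. By (\ref{annih}) it tends to zero for every $\lambda\ge0$. Hence $w=0$. But $f\in L^1(m)$, and $w$ is its image under the resolvent of $P_t$ on $L^1(m)$, which is injective. So $f=0$. \qed

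\pf{Proof of Theorem \ref{complete}}
Take $\bar\Delta=\delta_4$ from Lemma \ref{mom}, or $\bar\Delta=\infty$ if $b$ is bounded. By that lemma and (\ref{allk}), $E_x\varphi_k(X_\Delta,x)^2\le C_ke^{Cx^2}$.

Let $w\in L^2(p_\Delta(x,y)dy)$ be orthogonal to all $\varphi_k$, and put $f=w\,q_\Delta(x,\cdot)$. This function is locally square integrable. The integrability condition of Lemma \ref{momprob} follows from the Cauchy--Schwarz inequality and Lemma \ref{mom}. Hence $w=0$, which proves the first assertion.

Now let $w\in\mathcal H$ be orthogonal to all $h_{jk}$ at $\theta_0$, and put $w_k(x)=E_x[w(X_\Delta,x)\varphi_k(X_\Delta,x)]$. The signed measure $e^{-x^4}w_k(x)\mu(dx)$ has exponential moments of all orders, and all its ordinary moments vanish. It is therefore zero. So for almost every $x$, the function $w(\cdot,x)$ is orthogonal to all $\varphi_k(\cdot,x)$, $k\ge0$. The first assertion gives $w=0$. \qed

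\pf{Proof of Theorem \ref{fixed}}
Regard $h=(h_{jk})$ as an element of the sequence space $\ell^2$, and $h^{(n)}$ as its projection on finitely many coordinates. By (\ref{allk}),
\[
\bar h:=\sup_\theta\big(|h|+|\partial_\theta h|+|\partial_\theta^2h|\big)\le Ce^{|x|-x^4}e^{C|y-x|}\Lambda(y,x)^C\,\Xi(y,x).
\]
So $\sup_\theta\int\bar h^4\pi_\theta<\infty$ by Lemma \ref{mom}. Put $\eta(\theta)=\int h(\theta)\pi_{\theta_0}$ and $D=\partial_{\theta^T}\eta(\theta_0)$. By Theorem \ref{moments}, $\int h(\theta)\pi_\theta=0$ for all $\theta$.

{\it Identification.} Suppose $\eta(\theta)=0$. The moment argument in the previous proof shows that, for almost every $x$ and all $k$, the conditional mean of $\varphi_k(X_\Delta,x;\theta)$ under $\theta_0$ is $EW_\Delta^k$. The same is true under $\theta$. Apply Lemma \ref{momprob}, for the parameter $\theta$, to
\[
f(y)=[p_\Delta(x,y;\theta_0)-p_\Delta(x,y;\theta)]/m(y;\theta).
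\]
This shows that the two transition densities agree. Each is positive and reversible with respect to its own speed density, so $m(\cdot;\theta)$ is proportional to $\mu$. As in \cite{HS95}, the two generators are then self-adjoint on $L^2(\mu)$ and have the same exponential, so they are equal. Their quadratic forms $\frac12\int f'^2v\,d\mu$ agree, whence $v=v_0$ almost everywhere. The scale densities $2/(vm)$ are then proportional, so $b=b_0$ almost everywhere. Thus $\theta=\theta_0$.

{\it The derivative.} For each coordinate of $h$,
\[
\eta(\theta)=-\int\big(\sqrt{\pi_\theta}-\sqrt{\pi_{\theta_0}}\big)\,h(\theta)\,\big(\sqrt{\pi_\theta}+\sqrt{\pi_{\theta_0}}\big).
\]
By the Cauchy--Schwarz inequality,
\[
\int h(\theta)^2\big(\sqrt{\pi_\theta}-\sqrt{\pi_{\theta_0}}\big)^2\le\big\|\sqrt{\pi_\theta}-\sqrt{\pi_{\theta_0}}\big\|_{L^2}\Big(\int\bar h^4(\pi_\theta+\pi_{\theta_0})\Big)^{1/2},
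\]
which tends to zero as $\theta\to\theta_0$. Hence $h(\theta)(\sqrt{\pi_\theta}+\sqrt{\pi_{\theta_0}})\to2h(\theta_0)\sqrt{\pi_{\theta_0}}$ in $L^2$, and Condition \ref{creg} (1) gives
\begin{equation}\label{D}
D=-\int h(\theta_0)\,U^T\pi_{\theta_0}.
\end{equation}
All $\pi_\theta$ have the same $x$-marginal. The same computation with a bounded function of $x$ therefore shows that the coordinates of $U$ lie in $\mathcal H$. If $Du=0$, then $u^TU=0$ by (\ref{D}) and Theorem \ref{complete}, and so $u=0$. Thus $D$ is injective.

{\it The initial estimator.} By the spectral gap, any function $f\in L^2(\pi_{\theta_0})$ with values in a Hilbert space satisfies
\begin{equation}\label{gap}
E\Big|\frac1n\sum_{i=1}^nf(X_{i\Delta},X_{(i-1)\Delta})-\int f\pi_{\theta_0}\Big|^2\le\frac Cn\int|f|^2\pi_{\theta_0}.
\end{equation}
So $H_n\to\eta$ and $\partial_\theta H_n\to\partial_\theta\eta$ in probability at each $\theta$. The convergence is uniform, because the sample mean of $\bar h$ is a Lipschitz constant for both functions. By identification, $\bar\theta_n$ is consistent. Since $D$ is injective, there is a $c>0$ such that, with probability tending to one,
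\[
c\,|\bar\theta_n-\theta_0|\le|H_n(\bar\theta_n)-H_n(\theta_0)|\le2|H_n(\theta_0)|=O_P(n^{-1/2}).
\]

{\it The weights.} Let $D_n$ and $V_n$ be the means of $\partial_{\theta^T}h^{(n)}$ and $h^{(n)}h^{(n)T}$ at $\theta_0$. Put $\lambda_n=n^{-1/5}$ and $B_n=(V_n+\lambda_n\mathrm{Id})^{-1}D_n$. By (\ref{gap}), the bound on $\bar h$ and the rate of $\bar\theta_n$, both $\hat D-D_n$ and $\hat V-V_n$ are $O_P(n^{-1/2})$ in Hilbert--Schmidt norm. Hence
\[
|B_n|=O(\lambda_n^{-1}),\qquad |\hat B-B_n|=O_P(\lambda_n^{-2}n^{-1/2})=o_P(1),
\]
and $\hat B^T\hat D=B_n^TD_n+o_P(1)$.

By (\ref{D}), the $l$th column of $-B_n$ is the vector $a$ that minimizes
\[
\int\big(U_l-a^Th^{(n)}(\theta_0)\big)^2\pi_{\theta_0}+\lambda_n|a|^2 .
\]
By Theorem \ref{complete}, a fixed vector $a$ with finitely many non-zero entries makes the first term as small as we wish. Since $N_n\to\infty$ and $\lambda_n\to0$, the minimum tends to zero. Thus $-B_n^Th^{(n)}(\theta_0)\to U$ in $\mathcal H$. By (\ref{D}) this gives $B_n^TD_n\to\cI(\Delta)$. By the orthogonality of martingale differences it also gives
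\[
-\sqrt n\,B_n^TH_n(\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nU(X_{i\Delta},X_{(i-1)\Delta})+o_P(1).
\]

Finally, Taylor's formula gives $H_n(\bar\theta_n)=H_n(\theta_0)+\hat D(\bar\theta_n-\theta_0)+O_P(n^{-1})$. Therefore
\[
\sqrt n(\theta_n^*-\theta_0)=-(\hat B^T\hat D)^{-1}\hat B^T\big[\sqrt n\,H_n(\theta_0)+O_P(n^{-1/2})\big].
\]
Here $\sqrt n\,H_n(\theta_0)=O_P(1)$, so $\hat B$ may be replaced by $B_n$. The remainder contributes $O_P(\lambda_n^{-1}n^{-1/2})=o_P(1)$. This proves the expansion. The central limit theorem for stationary ergodic martingale differences gives the limit law. \qed

\section{Concluding remarks}

For the diffusions of Condition \ref{cglob}, the condition $n\Delta_n^p\to0$ is not a price that explicit efficient estimators must pay. It comes from using ordinary powers of the increments, and it disappears when these are replaced by the powers that belong to the generator.

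Some questions are not settled here. With one entrance boundary and one natural boundary, Theorem \ref{dich} provides exact martingales, but the only limit theorem we prove for that case is Theorem \ref{local}. We have not optimized the thresholds $\Delta^*$ and $\bar\Delta$, although Example \ref{ou} shows that finite variances require some threshold when the drift is linear. We use the known information bounds and do not derive new ones for non-smooth coefficients. Finally, the construction depends on inverting the generator by integration, which is special to one dimension.

\end{document}
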